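\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}

\title{Contextual Bandits over Networks:\\ Counterexamples for NetLinUCB and a Short Proof\\ of Its Claimed Rate for an Amended Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits on a network whose nodes share part of their reward parameters. The main theorem of Deng and Jia (2025) asserts that their algorithm NetLinUCB learns the shared part at a cost that grows like the square root of the network size. We show that this theorem is false as stated: NetLinUCB has linear regret on two elementary instances. We then prove the asserted bound, logarithmic factors included, for an amended algorithm with the same communication budget. The amendment replaces scalar network weights by matrix weights and selects arms by inverse gap weighting. The proof takes about a page. It uses one potential function and no concentration inequality, and it does not need the context-diversity hypothesis of the original statement.
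\end{abstract}

\section{Introduction}

A platform that sets prices in many cities faces a separate learning problem in each. Some drivers of demand act in the same way everywhere, while others are local. The cities should therefore pool what they learn about the first kind and estimate the second kind on their own.

\citet{DJ} model this situation with $N$ nodes that play for $T$ rounds. There are $d_c$ shared features, and node $i$ has $d_{i,s}$ features of its own. Their Theorem~1 states that the algorithm NetLinUCB has regret $O(\mathcal B)$, where
\begin{equation}\label{eq:B}
\mathcal B=\sqrt{\frac{d_cNT}{c}\log\frac{cNT}{d_c}}+\sum_{i=1}^N d_{i,s}\sqrt{T\log T}
\end{equation}
and $c$ is a lower bound on the smallest eigenvalue of the normalized context covariance.

Our aim is a simple proof of this bound. For NetLinUCB itself that aim cannot be met, because the statement is false. We prove the bound in the same model after two changes to the algorithm. Our main result is thus a corrected theorem, and it is not a proof of the original one.

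\subsection{Related Work}

Three lines of work bear on our results.

\textbf{Upper Confidence Bound Methods.} LinUCB is due to \citet{Li10}, and the standard analyses are those of \citet{Chu11} and \citet{APS}. \citet{BY26} give an example in which a small confidence radius locks LinUCB onto a bad action. Our second counterexample is a lock-in of this kind. Its cause is that averaging ridge estimates does not reduce their bias, a fact familiar from distributed regression \citep{ZDW}. The squared bonus in Section~\ref{sec:insight} is the index of \citet{Hung21}.

\textbf{Global and Local Learning.} Our estimator is the block elimination of hybrid LinUCB \citep{Li10}, with nodes in the role of arms. \citet{DS24} analyze the hybrid model when the selected shared and specific features are diverse and uncorrelated. Our first counterexample is the textbook omitted-variable bias that arises when they are correlated. \citet{ALW} fit local models to the residuals of a global one. \citet{LW22} treat shared and local linear parameters with a server, alternating minimization, and a regularity condition on the contexts.

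\textbf{Inverse Gap Weighting.} Our selection rule is due to \citet{AL99}. Proposition~\ref{prop:igw} is, up to constants, the one-step inequality of \citet{FR20}. When nodes act one at a time and rewards are bounded, their SquareCB algorithm applied to the stacked parameter vector already gives a rate of the order we obtain. The closest networked result is FedIGW \citep{Shi24}, which works in epochs with i.i.d.\ contexts and handles shared and personal parameters by the same stacking. The potential in Proposition~\ref{prop:error} goes back to \citet{LaiWei}; see \citet{AW01} for related worst-case bounds. We reprove everything we use from these papers.

\subsection{Our Contributions}

\begin{itemize}
\item We disprove Theorem~1 of \citet{DJ}. Proposition~\ref{prop:ce1} gives linear regret for every value of the exploration parameter. Proposition~\ref{prop:ce2} also covers the slightly different estimator analyzed in their appendix.
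\item We prove the bound $O(\mathcal B)$ for the amended algorithm NetLinIGW, with arbitrary bounded contexts (Theorem~\ref{thm:main}). The tools are the classical ones credited above. The step specific to the network is that the nodes' ridge penalties add up to a matrix that dominates a whole round of data. One potential inequality then handles $N$ simultaneous decisions.
\end{itemize}
We make no claim about Net-SGD-UCB, the second algorithm of \citet{DJ}.

\subsection{Structure of the Paper}

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:algo} describes the algorithms. Section~\ref{sec:regret} states the counterexamples and proves the main theorem in full. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:ce} verifies the counterexamples, and Appendix~\ref{app:igw} treats the message format and a deterministic variant.

\section{Problem Formulation}\label{sec:problem}

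There are $N$ fully connected nodes, $K\ge2$ arms and $T\ge2$ rounds. In round $t$, node $i$ sees a context $\x_{i,t}=[\x_{i,c,t},\x_{i,s,t}]\in\mathbb R^{d_c+d_{i,s}}$, where $d_c\ge1$. At that node, arm $k$ has the unknown parameter $\theta_i^k=[\theta_c^k,\theta_{i,s}^k]$ and the mean reward $\mu_{i,t}^k=\x_{i,t}^\top\theta_i^k$. The node pulls an arm $a_{i,t}$ and observes $r_{i,t}=\mu_{i,t}^{a_{i,t}}+\epsilon_{i,t}^{a_{i,t}}$. We write $D=\sum_i d_{i,s}$.

\begin{definition}[Cumulative regret]
The regret of the network is
\[
R(T)=\E\sum_{t=1}^T\sum_{i=1}^N\Big(\max_k\mu_{i,t}^k-\mu_{i,t}^{a_{i,t}}\Big).
\]
\end{definition}

\begin{assumption}[Boundedness and noise]\label{as}
All contexts and parameters satisfy $\|\x_{i,t}\|_2\le1$ and $\|\theta_i^k\|_2\le1$. Each $\epsilon_{i,t}^k$ has mean zero and variance at most $\sigma^2$. It is independent of the other noise variables and of everything that precedes it.
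\end{assumption}

This includes the Gaussian model of \citet{DJ}. Contexts may depend on earlier rounds in any way. As in their theorem, $O(\cdot)$ hides dependence on $K$ and $\sigma$. Bounded contexts force $c\le1/d_c\le1$. Whenever we refer to \eqref{eq:B}, we assume $cNT/d_c\ge2$, so that its logarithm is bounded away from zero.

\begin{remark}[Timing]\label{rem:timing}
\citet{DJ} describe the rounds as synchronous, but their pseudocode visits the nodes in turn and updates after each one. We call these two conventions \emph{simultaneous} and \emph{sequential}, and we treat both. A simultaneous algorithm can also be run under the sequential convention.

If $D=0$, no simultaneous algorithm has regret $O(\mathcal B)$. Indeed, take $\x\equiv1$ and let $(\theta^1,\theta^2)$ be $(0,1)$ or $(1,0)$. On one of these instances the first round alone costs at least $N/2$.
\end{remark}

\section{Online Algorithms}\label{sec:algo}

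For each arm $k$, node $i$ keeps $W_{i,t}^k=I+\sum_\tau\x_{i,\tau}\x_{i,\tau}^\top$ and $b_{i,t}^k=\sum_\tau r_{i,\tau}\x_{i,\tau}$. The sums run over the rounds $\tau<t$ with $a_{i,\tau}=k$. Dropping $k$ and $t$, we split these into shared and node-specific blocks:
\[
W_i=\begin{pmatrix}W_{i,c}&W_{i,cs}\\ W_{i,cs}^\top&W_{i,s}\end{pmatrix},
\qquad
b_i=\begin{pmatrix}b_{i,c}\\ b_{i,s}\end{pmatrix}.
\]

\subsection{NetLinUCB}

Given the context $[\x_c,\x_s]$, node $i$ of NetLinUCB pulls the arm with the largest index
\begin{equation}\label{eq:ucb}
\sum_j\omega_{ji}\,\x_c^\top W_{j,c}^{-1}b_{j,c}+\x_s^\top W_{i,s}^{-1}b_{i,s}
+\alpha\Big(\sum_j\omega_{ji}^2\,\x_c^\top W_{j,c}^{-1}\x_c+\x_s^\top W_{i,s}^{-1}\x_s\Big)^{1/2}.
\end{equation}
\citet{DJ} prescribe $\alpha\le1+\sqrt{\log(2T)/2}$. The weights are recomputed at the start of each round from pull counts and context similarities, and are smoothed with a coefficient $\rho\in[0,1)$. We use only two of their properties. First, $\sum_j\omega_{ji}=1$. Second, if $\rho=0$ and all nodes have equal counts and equal contexts, then $\omega_{ji}=1/N$.

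The appendix of \citet{DJ} works with blocks of $W_j^{-1}b_j$ and $W_j^{-1}$, whereas \eqref{eq:ucb} inverts the blocks of $W_j$ separately. We call that version the \emph{joint-fit variant}.

\subsection{Adaptive Weight Matrix}

Our first change is to the estimator. For each arm, define
\[
H_j=W_{j,c}-W_{j,cs}W_{j,s}^{-1}W_{j,cs}^\top,\qquad
h_j=b_{j,c}-W_{j,cs}W_{j,s}^{-1}b_{j,s},
\]
and let $H=\sum_jH_j$ and $h=\sum_jh_j$. The vector $H_j^{-1}h_j$ is the shared block of the ridge estimate $W_j^{-1}b_j$. We average these vectors with the matrix weights $\Omega_j=H^{-1}H_j$, which sum to $I$. Each node then fits its own block to the residual:
\begin{equation}\label{eq:est}
\hat\theta_c=\sum_j\Omega_jH_j^{-1}h_j=H^{-1}h,\qquad
\hat\theta_{i,s}=W_{i,s}^{-1}\big(b_{i,s}-W_{i,cs}^\top\hat\theta_c\big).
\end{equation}
The predicted reward is $\hat\mu_{i,t}^k=\x_{i,t}^\top[\hat\theta_c^k,\hat\theta_{i,s}^k]$.

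No matrix has to be transmitted. When node $j$ observes $(\x,r)$, it computes from its current statistics
\begin{equation}\label{eq:msg}
v=W_{j,s}^{-1}\x_s,\qquad q=1+\x_s^\top v,\qquad
z=\frac{\x_c-W_{j,cs}v}{\sqrt q},\qquad y=\frac{r-b_{j,s}^\top v}{\sqrt q}.
\end{equation}
The observation increases $H_j$ by $zz^\top$ and $h_j$ by $yz$ (Appendix~\ref{app:igw}). Each node therefore broadcasts an arm label and $d_c+1$ numbers per round. The total is $O(N^2d_c)$ numbers, within the $O(N^2Kd_c)$ budget of NetLinUCB.

\subsection{NetLinIGW}

Our second change is to the selection rule.

\begin{definition}[Inverse gap weighting, \citealp{AL99}]\label{def:igw}
Given $\hat\mu\in\mathbb R^K$ and $\gamma>0$, let $\hat k$ maximize $\hat\mu^k$ and put $g_k=\hat\mu^{\hat k}-\hat\mu^k$. Set
\[
p_k=\frac1{K+\gamma g_k}\quad(k\ne\hat k),\qquad p_{\hat k}=1-\sum_{k\ne\hat k}p_k .
\]
\end{definition}

\begin{algorithm}[htbp]
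\caption{NetLinIGW, as run by node $i$}
\textbf{Input}: $\gamma>0$.\\
\textbf{Initialization}: $W_i^k=I$, $b_i^k=0$, and local copies $H^k=NI$, $h^k=0$, for each arm $k$.
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Observe $\x_{i,t}$ and compute $\hat\mu_{i,t}^k$ from \eqref{eq:est} for every arm $k$.
\STATE Draw $a_{i,t}$ from the distribution of Definition~\ref{def:igw} and observe $r_{i,t}$.
\STATE Broadcast $(a_{i,t},z,y)$, computed by \eqref{eq:msg}. Then update $W_i^{a_{i,t}}$ and $b_i^{a_{i,t}}$.
\STATE For each of the $N$ messages $(k,z,y)$ of this round, add $zz^\top$ to $H^k$ and $yz$ to $h^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Performance Guarantee}\label{sec:regret}

\subsection{Regret Analysis for NetLinUCB}

Both instances below satisfy Assumption~\ref{as} and have two arms and Gaussian noise. Their contexts are i.i.d.\ with a nonsingular second-moment matrix. The proofs are in Appendix~\ref{app:ce}.

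\begin{proposition}[Separate fits are biased]\label{prop:ce1}
Fix any noise variance. There is an instance with $N=d_c=d_{1,s}=1$ on which NetLinUCB has $R(T)\ge T/1000$ for all large $T$, uniformly over $\alpha\ge0$, $\rho$ and the tie-breaking rule. The shared feature has empirical second moment $1/4$ on every nonempty set of rounds.
\end{proposition}

Here $\mathcal B=O(\sqrt{T\log T})$. The failure occurs because \eqref{eq:ucb} regresses the whole reward on each block separately, so the shared coefficient absorbs part of the node-specific effect.

\begin{proposition}[The averaged radius is too small]\label{prop:ce2}
Let $d_c=1$, $D=0$, $\x_{i,t}\equiv1$, $\theta^1=1/2$, $\theta^2=1$, and let the noise have standard deviation $1/16$. Take $\rho=0$ and break ties in favor of arm~$1$. If $N\ge16\alpha^2$, then NetLinUCB and its joint-fit variant have $R(T)\ge NT/3$, under either timing convention.
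\end{proposition}

Here every empirical second moment equals $1$, so the diversity hypothesis holds with $c=1$ however it is read. For the prescribed $\alpha$ and $N=T$ large, the regret is at least $T^2/3$, while $\mathcal B=O(T\sqrt{\log T})$. Giving each node a private feature that is identically zero leaves the play unchanged, and only raises $\mathcal B$ to $O(T^{3/2}\sqrt{\log T})$.

This example also locates an error in the original argument. An arm that no node has pulled has estimation error $1$ and radius $N^{-1/2}$ in every round. This contradicts the weighted error bound in Proposition~3 of \citet{DJ}.

\subsection{Regret Analysis for NetLinIGW}\label{sec:main}

We first bound the squared prediction errors on the pulled arms, and then bound the regret by these errors. Put $e_{i,t}^k=\hat\mu_{i,t}^k-\mu_{i,t}^k$ and
\[
\ell(d)=d\log(1+T/d),\qquad \ell(0)=0,\qquad
L=N+\sigma^2\Big(\ell(d_c)+\sum_{i=1}^N\ell(d_{i,s})\Big).
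\]

\begin{proposition}[Prediction error]\label{prop:error}
For every arm $k$ and every simultaneous selection rule,
\[
\E\sum_{t=1}^T\ \sum_{i:\,a_{i,t}=k}(e_{i,t}^k)^2\le2L .
\]
\end{proposition}

\begin{proof}
Drop the index $k$. Stack the parameters as $\Theta=[\theta_c,\theta_{1,s},\dots,\theta_{N,s}]$, and stack the estimates of round $t$ as $\hat\Theta_t$. Let $P_i$ select the coordinates of node $i$, so that $P_i\Theta=\theta_i$. Define
\[
V_t=\sum_iP_i^\top W_{i,t}P_i,\qquad \delta_t=\hat\Theta_t-\Theta,\qquad Q_t=\delta_t^\top V_t\delta_t .
\]
Since $\hat\Theta_1=0$, we have $Q_1=\sum_i\|\theta_i\|^2\le N$. Formula \eqref{eq:est} is the solution of $V_t\hat\Theta_t=\sum_iP_i^\top b_{i,t}$ obtained by eliminating the node-specific blocks. Hence
\[
V_{t+1}=V_t+A,\qquad V_{t+1}\delta_{t+1}=V_t\delta_t+\xi,
\]
where $A=\sum_iP_i^\top\x_{i,t}\x_{i,t}^\top P_i$ and $\xi=\sum_i\epsilon_{i,t}P_i^\top\x_{i,t}$, both summed over the nodes with $a_{i,t}=k$.

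Because $\x_{i,t}\x_{i,t}^\top\preceq I$, we have $A\preceq\sum_{i=1}^NP_i^\top P_i=V_1\preceq V_t$. So the eigenvalues of $M=V_t^{-1/2}AV_t^{-1/2}$ lie in $[0,1]$. With $u=V_t^{1/2}\delta_t$ and $\zeta=V_t^{-1/2}\xi$,
\[
Q_{t+1}=(u+\zeta)^\top(I+M)^{-1}(u+\zeta).
\]
Let $\E_t$ denote expectation given the earlier rounds and the contexts and arms of round $t$. Assumption~\ref{as} gives $\E_t\zeta=0$ and $\E_t\zeta\zeta^\top\preceq\sigma^2M$. For $\lambda\in[0,1]$ we have $\frac1{1+\lambda}\le1-\frac\lambda2$ and $\frac\lambda{1+\lambda}\le\log(1+\lambda)$. Therefore
\begin{align*}
\E_tQ_{t+1}&\le u^\top(I+M)^{-1}u+\sigma^2\operatorname{tr}\big((I+M)^{-1}M\big)\\
&\le Q_t-\tfrac12\,u^\top Mu+\sigma^2\log\det(I+M).
\end{align*}
Here $u^\top Mu=\delta_t^\top A\delta_t=\sum_{i:\,a_{i,t}=k}e_{i,t}^2$ and $\det(I+M)=\det V_{t+1}/\det V_t$. Summing over $t\le n$, for any $n\le T$, gives
\begin{equation}\label{eq:pot}
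\E Q_{n+1}+\frac12\,\E\sum_{t=1}^n\ \sum_{i:\,a_{i,t}=k}e_{i,t}^2\le N+\sigma^2\,\E\log\frac{\det V_{n+1}}{\det V_1}.
\end{equation}
Finally, $\det V_1=N^{d_c}$. The shared diagonal entries of $V_{n+1}$ sum to at most $N(d_c+T)$, and those specific to node $i$ sum to at most $d_{i,s}+T$. The determinant of a positive definite matrix is at most the product of its diagonal entries. The arithmetic--geometric mean inequality, applied within each group, now bounds the right side of \eqref{eq:pot} by $L$.
\end{proof}

\begin{proposition}[One decision; after \citealp{AL99,FR20}]\label{prop:igw}
Let $\mu,\hat\mu\in\mathbb R^K$ and $e_k=\hat\mu^k-\mu^k$. The distribution of Definition~\ref{def:igw} satisfies
\[
\max_k\mu^k-\sum_kp_k\mu^k\le\frac{2K}\gamma+\frac\gamma2\sum_kp_ke_k^2 .
\]
\end{proposition}

\begin{proof}
Let $*$ denote a best arm. The left side equals $\sum_kp_kg_k+\sum_kp_ke_k+(-e_*-g_*)$. Since $p_{\hat k}\ge1/K$, every arm satisfies $1/p_k\le K+\gamma g_k$. Using $|e|\le1/s+se^2/4$ with $s=\gamma$ and with $s=\gamma p_*$, we get
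\begin{gather*}
\sum_kp_kg_k\le\frac{K-1}\gamma,\qquad
\sum_kp_ke_k\le\frac1\gamma+\frac\gamma4\sum_kp_ke_k^2,\\
-e_*-g_*\le\frac1{\gamma p_*}-g_*+\frac\gamma4p_*e_*^2\le\frac K\gamma+\frac\gamma4\sum_kp_ke_k^2 .
\end{gather*}
Adding the three bounds proves the claim.
\end{proof}

\begin{theorem}[Cumulative regret of NetLinIGW]\label{thm:main}
Under Assumption~\ref{as}, NetLinIGW with $\gamma=\sqrt{2NT/L}$ has
\[
R(T)\le K\sqrt{8NTL}.
\]
Consequently, for every $c\in(0,1]$ with $cNT/d_c\ge2$, and with no diversity hypothesis:
\begin{enumerate}
\item[(a)] If $D\ge N$, in particular if every node has a feature of its own, then
\[
R(T)\le\sqrt8\,K\Big(\sigma\sqrt{d_cNT\log(1+T/d_c)}+D\sqrt{T\big(1+\sigma^2\log(1+T)\big)}\Big)=O(\mathcal B).
\]
\item[(b)] Under the sequential convention, $R(T)=O(\mathcal B)$ for arbitrary $d_{i,s}\ge0$. For this, the nodes with $d_{i,s}=0$ take turns operating a single one-node copy of NetLinIGW, and the other nodes run NetLinIGW among themselves.
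\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:igw} to each of the $NT$ decisions, conditionally on the earlier rounds and the current contexts. Then apply Proposition~\ref{prop:error} to each arm:
\[
R(T)\le\frac{2KNT}\gamma+\frac\gamma2\,\E\sum_{t,i}\big(e_{i,t}^{a_{i,t}}\big)^2\le\frac{2KNT}\gamma+\gamma KL=K\sqrt{8NTL}.
\]

For (a), use $\ell(d_{i,s})\le d_{i,s}\log(1+T)$, $N\le D$, and subadditivity of the square root. The comparison with $\mathcal B$ follows from concavity of the logarithm:
\begin{equation}\label{eq:log}
\log\Big(1+\frac{NT}{d_c}\Big)\le\frac1c\log\Big(1+\frac{cNT}{d_c}\Big)\le\frac2c\log\frac{cNT}{d_c}.
\end{equation}

For (b), the nodes with $d_{i,s}\ge1$ are covered by (a). The one-node copy has horizon at most $NT$, and its members keep it current by broadcasting their arm, context and reward. By the first claim, its regret is at most $K\sqrt{8NT(1+\sigma^2d_c\log(1+NT/d_c))}$. This is $O(\mathcal B)$ by \eqref{eq:log}.
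\end{proof}

By Remark~\ref{rem:timing}, no algorithm achieves the conclusion of (b) under the simultaneous convention.

\subsection{Comparisons and Insights}\label{sec:insight}

The argument of \citet{DJ} seeks a valid confidence interval for every node, arm and round. It calls on Hoeffding's and Azuma's inequalities, a partition of the nodes by weight, an analysis of cross terms, and eigenvalue growth. It also needs a separate LinUCB analysis for the node-specific block. Section~\ref{sec:main} needs only the total squared error on the pulled arms, and both terms of \eqref{eq:B} come from one determinant.

Compared with the route through \citet{FR20} or \citet{Shi24}, we need no regression oracle, bounded predictions, epochs, or tail bounds. Our constant is linear in $K$, whereas the computation of \citet{DJ} displays $\sqrt K$ before absorbing it into $O(\cdot)$.

If arms must be chosen by maximizing a deterministic optimistic index, the same potential gives a weaker bound. The proof is in Appendix~\ref{app:igw}.

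\begin{proposition}[A deterministic variant]\label{prop:det}
Let $L'=\sum_i\ell(d_c+d_{i,s})$ and $\beta=\frac14\sqrt{TL/L'}$. If each node pulls an arm maximizing $\hat\mu_{i,t}^k+\beta\,\x_{i,t}^\top(W_{i,t}^k)^{-1}\x_{i,t}$, then $R(T)\le2K\sqrt{TLL'}$.
\end{proposition}

When all $d_{i,s}$ equal $d_s\ge1$, this bound is $O\big((d_c\sqrt{NT}+N\sqrt{d_s(d_c+d_s)T})\log T\big)$. Since $c\le1/d_c$, it matches \eqref{eq:B} up to logarithms if $d_c=O(d_s)$.

\begin{remark}[The two components]
\citet{DJ} also attribute the two terms of \eqref{eq:B} to the shared and node-specific parts of $\mu^{a^*}-\mu^{a}$, where $a^*$ is the best arm and $a$ the pulled one. No algorithm can bound these parts separately. Take $N=1$, $\x\equiv(\frac12,\frac12)$, $\theta^1=(\frac12,\Delta-\frac12)$, $\theta^2=0$ and standard Gaussian noise. For fixed $T$, the expected number $m(\Delta)$ of pulls of arm~2 is continuous in $\Delta$. For $\Delta>0$ the shared part of the regret is $m(\Delta)/4$. For $\Delta<0$ the node-specific part is at least $(T-m(\Delta))/4$. So one of them exceeds $T/9$ for some small $\Delta\neq0$. For this reason Theorem~\ref{thm:main} concerns the total regret.
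\end{remark}

\section{Conclusion}\label{sec:conclusion}

NetLinUCB does not satisfy the regret bound stated for it, but the bound is attainable in the same model and with the same communication. Matrix weights turn the network estimate into a single ridge regression, and inverse gap weighting converts its prediction error into regret. We have not determined whether a deterministic optimistic index attains \eqref{eq:B} in full.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abe and Long(1999)]{AL99} N.~Abe, P.~M.~Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Agarwal et~al.(2020)]{ALW} A.~Agarwal, J.~Langford, C.-Y.~Wei. Federated residual learning. arXiv:2003.12880, 2020.
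\bibitem[Azoury and Warmuth(2001)]{AW01} K.~S.~Azoury, M.~K.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 2001.
\bibitem[Ben Yahmed et~al.(2026)]{BY26} A.~Ben Yahmed, M.~Abeille, D.~Janz, C.~Calauz\`enes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
\bibitem[Chu et~al.(2011)]{Chu11} W.~Chu, L.~Li, L.~Reyzin, R.~E.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem[Das and Sinha(2024)]{DS24} N.~Das, G.~Sinha. Linear contextual bandits with hybrid payoff: Revisited. arXiv:2406.10131, 2024.
\bibitem[Deng and Jia(2025)]{DJ} C.~Deng, H.~Jia. Decentralized contextual bandits with network adaptivity. arXiv:2508.13411, 2025.
\bibitem[Foster and Rakhlin(2020)]{FR20} D.~J.~Foster, A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020. arXiv:2002.04926.
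\bibitem[Hung et~al.(2021)]{Hung21} Y.-H.~Hung, P.-C.~Hsieh, X.~Liu, P.~R.~Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. \emph{AAAI}, 2021. arXiv:2010.04091.
\bibitem[Lai and Wei(1982)]{LaiWei} T.~L.~Lai, C.~Z.~Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 1982.
\bibitem[Li and Wang(2022)]{LW22} C.~Li, H.~Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. \emph{AISTATS}, 2022. arXiv:2110.01463.
\bibitem[Li et~al.(2010)]{Li10} L.~Li, W.~Chu, J.~Langford, R.~E.~Schapire. A contextual-bandit approach to personalized news article recommendation. \emph{WWW}, 2010.
\bibitem[Shi et~al.(2024)]{Shi24} C.~Shi, R.~Zhou, K.~Yang, C.~Shen. Harnessing the power of federated learning in federated contextual bandits. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2312.16341.
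\bibitem[Zhang et~al.(2015)]{ZDW} Y.~Zhang, J.~Duchi, M.~Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research} 16, 2015.
\end{thebibliography}

\appendix

\section{Supporting Results for NetLinUCB}\label{app:ce}

\begin{proof}[Proof of Proposition~\ref{prop:ce1}]
The context is $(\frac12,0)$ with probability $3/4$ (type~I) and $(\frac12,\frac12)$ with probability $1/4$ (type~II). Let $\theta^1=(-\frac14,\frac34)$ and $\theta^2=0$. Arm~1 has mean $-1/8$ on type~I and $1/4$ on type~II. So arm~2 is optimal on type~I, arm~1 is optimal on type~II, and every mistake costs at least $1/8$.

The only weight equals $1$. If arm $k$ has been pulled $m_k$ times with total reward $S_k$, its index \eqref{eq:ucb} on a type~I context is
\begin{equation}\label{eq:idx}
\frac{S_k}{4+m_k}+\frac{\alpha}{\sqrt{4+m_k}} .
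\end{equation}

Put $\lambda=T/100$. Let $\mathcal E$ be the event that, for all $t\le T$, two conditions hold. The number of type~II contexts in the first $t$ rounds is within $\lambda$ of $t/4$, and the noise accumulated on each arm is at most $\lambda$ in absolute value. These deviations form three martingales. Kolmogorov's maximal inequality for martingales gives $\mathbb P(\mathcal E^c)\le(3/16+2\sigma^2)T/\lambda^2$, which tends to $0$.

Suppose that $\mathcal E$ holds and that the algorithm makes at most $\lambda$ mistakes. After any round $t\ge T/2$,
\[
m_1\le t/4+2\lambda\le t/2\le m_2 .
\]
Compared with optimal play, each mistake lowers the total mean reward collected on arm~1 by at most $1/4$. Hence
\[
S_1\ge\frac14\Big(\frac t4-\lambda\Big)-\frac\lambda4-\lambda\ge\frac T{32}-\frac{3\lambda}2>\lambda\ge S_2 .
\]
By \eqref{eq:idx}, arm~1 has the strictly larger index on type~I, whatever $\alpha\ge0$ is. Thus every type~I round after round $\lceil T/2\rceil$ is a mistake. There are at least $\frac34\lfloor T/2\rfloor-2\lambda>\lambda$ such rounds, a contradiction. Therefore $R(T)\ge\mathbb P(\mathcal E)\,T/800$.
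\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ce2}]
Since $D=0$, the two versions of the algorithm coincide. Draw all rewards of arm~1 in advance, and consider the schedule in which every decision is arm~1. We show that the algorithm follows this schedule with probability at least $5/6$.

Along the schedule, the nodes have equal counts at the start of each round, so all weights are $1/N$. Arm~2 has no data, and its index is always $\alpha/\sqrt N\le1/4$.

At a given decision, let $m_j$ be the number of available rewards from node $j$, and let $S_j$ be their sum. The $m_j$ are deterministic, differ by at most one, and are determined by $m=\sum_jm_j$. If $m=0$, the indices tie and arm~1 is pulled. If $m\ge1$, put
\[
Z_m=\sum_j\frac{S_j-m_j/4}{1+m_j},\qquad u=\frac1N\sum_j\frac1{1+m_j}\in(0,1).
\]
The index of arm~1 is then
\[
\frac{Z_m}N+\frac{1-u}4+\frac{\alpha}{\sqrt N}\sqrt u\ \ge\ \frac{Z_m}N+\frac\alpha{\sqrt N}.
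\]
By induction over the decisions, the algorithm follows the schedule whenever all $Z_m$ are positive.

The variable $Z_m$ is a combination of $m$ independent $\mathcal N(1/4,16^{-2})$ variables. Its coefficients are positive and within a factor $2$ of each other. Its mean is therefore at least $2\sqrt m$ standard deviations, and $\mathbb P(Z_m\le0)\le e^{-2m}$. Since $\sum_{m\ge1}e^{-2m}<1/6$, we obtain $R(T)\ge\frac56\cdot\frac{NT}2\ge NT/3$.
\end{proof}

\section{Supporting Results for NetLinIGW}\label{app:igw}

\begin{proof}[Verification of the messages \eqref{eq:msg}]
This is the usual recursive least-squares update. Drop the node index and let $\tilde W_s=W_s+\x_s\x_s^\top$. The Sherman--Morrison formula gives
\[
\tilde W_s^{-1}=W_s^{-1}-\frac{vv^\top}q,\qquad \tilde W_s^{-1}\x_s=\frac vq,\qquad \x_s^\top\tilde W_s^{-1}\x_s=\frac{q-1}q .
\]
Put $w=W_{cs}v$ and $f=b_s^\top v$. The new value of $h_j$ is
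\begin{align*}
b_c+r\x_c-(W_{cs}+\x_c\x_s^\top)\tilde W_s^{-1}(b_s+r\x_s)
&=h_j+r\x_c-\frac{-fw+rw+f\x_c+(q-1)r\x_c}q\\
&=h_j+\frac{(r-f)(\x_c-w)}q=h_j+yz .
\end{align*}
Replacing $(b_c,b_s,r)$ by each column of $(W_c,W_{cs}^\top,\x_c^\top)$ shows that $H_j$ increases by $zz^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Use the notation from the proof of Proposition~\ref{prop:error}. Fix $i$ and $t$, and put
\[
w_k=\x_{i,t}^\top(W_{i,t}^k)^{-1}\x_{i,t},\qquad
Q_{i,t}^k=(P_i\delta_t^k)^\top W_{i,t}^k(P_i\delta_t^k).
\]
By the Cauchy--Schwarz inequality, $|e_{i,t}^k|\le(w_kQ_{i,t}^k)^{1/2}\le\beta w_k+Q_{i,t}^k/(4\beta)$. The pulled arm $a$ has an index at least that of a best arm $*$. If $a\ne*$, this gives
\[
\mu_{i,t}^*-\mu_{i,t}^a\le\big(|e_{i,t}^*|-\beta w_*\big)+\big(|e_{i,t}^a|+\beta w_a\big)\le2\beta w_a+\frac1{4\beta}\sum_kQ_{i,t}^k ,
\]
and the final bound is trivial if $a=*$.

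We have $\sum_iQ_{i,t}^k=Q_t^k$, and $\E Q_t^k\le L$ by \eqref{eq:pot}. Each pull multiplies $\det W_i^a$ by $1+w_a$, and $w_a\le2\log(1+w_a)$ because $w_a\le1$. Also $\log\det W_{i,T+1}^k\le\ell(d_c+d_{i,s})$ by the arithmetic--geometric mean inequality. Hence the $w_a$ sum to at most $2KL'$ over all decisions, and
\[
R(T)\le4\beta KL'+\frac{KTL}{4\beta}=2K\sqrt{TLL'}.\qedhere
\]
\end{proof}

\end{document}
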